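# Reconstructing multi-layer networks from the debiased sum of squared adjacency matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for multi-layer networks replace $L$ adjacency matrices by one aggregate matrix. We ask how much this step discards under the multi-layer mixed membership stochastic block model with $n$ nodes and sparsity $\rho$. Over a wide range, the debiased sum of squared adjacency matrices discards only the order of the layers. In sparse networks with $n\rho\gtrsim\log n$ and $L\rho\lesssim1/\log n$, this one matrix determines every edge of every layer with high probability, even though the memberships and connectivity matrices are unknown. It is therefore asymptotically sufficient for the memberships. For $\rho=n^{-\alpha}$ and $L=n^{\beta}$, exact reconstruction is possible if $\beta<\alpha$, while only a vanishing fraction of the edges can be recovered if $\beta>\alpha$. When the sum of adjacency matrices is also available, reconstruction takes polynomial time for $\beta<\max(\alpha/2,2\alpha-1)$. We also determine, up to constants, how much Gaussian noise prevents reconstruction.

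## 1. Introduction

A multi-layer network records several kinds of relationship among the same nodes, such as contacts on different platforms or trade in different products. A common first step in its analysis is to combine the layers $A_1,\dots,A_L$ into one matrix. Lei and Lin (2023) proposed the debiased sum of squares $S_{\rm sum}=\sum_l(A_l^2-D_l)$, where $D_l$ is the diagonal degree matrix. Qing (2024) estimated mixed memberships from the leading eigenvectors of three aggregates: $A_{\rm sum}=\sum_lA_l$, $S_{\rm sum}$, and $\sum_lA_l^2$. Limits of estimation in related models have been studied by Lei, Zhang and Zhu (2024), Agterberg (2026), and Park and Arroyo (2026).

However, these works do not ask what an aggregate itself forgets. For instance, Qing's fuzzy mean modularity is defined through the individual layers, and it seems impossible to compute once they have been summed. We show that it often can be computed, because the summation can be undone.

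The closest earlier results concern other models. Arora, Bhaskara, Ge and Ma (2014) recover a random $n\times n$ bipartite graph of degree $d\ll n^{1/3}$ from its common-neighbor relation. Behrisch and Taraz (2006) recover the cliques of sparse random intersection graphs. Bresler, Guo, Polyanskiy and Yao (2025) find the thresholds for recovering a random hypergraph with fixed hyperedge size from its weighted or unweighted projection, and raise the analogous question for random intersection graphs. These methods use the pairs that have *no* common neighbor. In much of our range, every pair has polynomially many. Heuristic reconstructions have been proposed for one graph from common-neighbor counts (Erdős, Gemulla and Terzi, 2014), and for a multiplex network from its flattened version and partial layer information (Kaiser, Patwardhan and Radicchi, 2023). We know of no earlier theorem on separating layers from their sum of squares.

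Our contributions are as follows.

- We reconstruct all layers from $S_{\rm sum}$ alone, using the residual left after its top $K$ eigen-components are removed. Consequently $S_{\rm sum}$ and the full data have the same minimax risk for memberships, up to $O(1/n)$.
- We give a polynomial-time reconstruction from $A_{\rm sum}$ and $S_{\rm sum}$ in a smaller range.
- We prove a converse with the matching exponent. It matches up to constants at logarithmic degree, under noise, or when a small fraction of the nodes disclose their edges.

Section 2 presents the model, Section 3 the methods, and Section 4 the results. Section 5 concludes, and Appendix A contains the proofs.

*Notation.* We write $[m]=\{1,\dots,m\}$, and $1_T$ for the indicator vector of $T$. For a matrix $M$, the symbols $M'$, $\|M\|$, $\|M\|_{\max}$ and $\|M\|_{2\to\infty}$ denote its transpose, spectral norm, largest absolute entry and largest row norm. The matrix $\mathrm{off}(M)$ is $M$ with its diagonal set to zero. "With high probability" (w.h.p.) means with probability $1-O(1/n)$, uniformly over the admissible parameters.

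## 2. Multi-layer mixed membership stochastic block model

**Definition 1** (Qing, 2024). Let $\Pi\in[0,1]^{n\times K}$ have rows summing to one, let $B_1,\dots,B_L\in[0,1]^{K\times K}$ be symmetric, and let $\rho\in(0,1]$. Under the multi-layer mixed membership stochastic block model (MLMMSB),
$$\Omega_l=\rho\Pi B_l\Pi',\qquad A_l(i,j)=A_l(j,i)\sim\mathrm{Bernoulli}(\Omega_l(i,j)),$$
independently over $i\le j$ and $l\in[L]$.

We do not need pure nodes. Put
$$d=n\rho,\qquad q=nL\rho^2.$$
These are the scales of a degree in one layer and of an entry of $S_{\rm sum}$, respectively. We observe
$$Y=S_{\rm sum}+Z,$$
where $Z$ is symmetric with zero diagonal, is independent of the network, and has independent $N(0,\tau)$ entries above the diagonal. The noiseless case is $\tau=0$.

*Exact reconstruction* means returning the unordered collection $\{A_1,\dots,A_L\}$. Our methods are given $K,L,\rho$ and the constant $b$ of Section 4. They are not given $\Pi$ or the $B_l$.

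## 3. Methods for layer reconstruction

For $a=(l,m)\in[L]\times[n]$, let $\mathcal N_a=\{i:A_l(i,m)=1\}$. We call this set a *neighborhood* with *center* $m$. Then
$$S_{\rm sum}=\sum_a\mathrm{off}(1_{\mathcal N_a}1_{\mathcal N_a}').$$
This is the Hebbian matrix of an associative memory storing $nL$ sparse patterns. The stability of stored patterns in such memories is classical (Tsodyks and Feigel'man, 1988; Amari, 1989), and it suggests our test below. Reconstruction requires three more things: removing an unknown background, excluding all spurious patterns, and assembling the patterns into layers.

Let $\hat V\hat\Lambda\hat V'$ be the top $K$ eigen-decomposition of $Y$, with eigenvalues ordered by magnitude. Given a cutoff $q_0$, set
$$\hat R=\begin{cases}\hat V\hat\Lambda\hat V',&q>q_0,\\0,&q\le q_0,\end{cases}\qquad \hat M=\mathrm{off}(Y-\hat R).$$
Call $T\subseteq[n]$ *stable* if
$$bd/2\le|T|\le2d\quad\text{and}\quad\big\|\hat M1_T-|T|1_T\big\|_{\max}\le|T|/100.$$
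To *refine* $T$, apply the map $\Psi(T)=\{i:(\hat M1_T)_i>bd/4\}$ a total of $\lceil\log_2n\rceil$ times.

**Lemma 1** (Stable sets). *Let $\epsilon=b/200$, and suppose that:*

*(i) every $a$ satisfies $bd/2\le|\mathcal N_a|\le2d$ and $\|\hat M1_{\mathcal N_a}-|\mathcal N_a|1_{\mathcal N_a}\|_{\max}\le\epsilon d$;*

*(ii) whenever $|T|\le2d$ and $v\in[-1,1]^n$ is supported on $T$,*
$$|v'\hat Mv|\le|T|\big(\max_a|T\cap\mathcal N_a|+\epsilon d\big).$$

*Then the stable sets are exactly the neighborhoods. Moreover, refining any $T$ with $|T\triangle\mathcal N_a|\le\epsilon d$ returns $\mathcal N_a$.*

Our first method, "stable sets of the residual" (SSR), is an exhaustive search.

**Algorithm 1 (SSR).** *Input:* $Y$.

1. Compute $\hat M$ with $q_0=(\log n)^{-1/2}$.
2. List all stable sets.
3. Return all symmetric matrices whose columns are the indicators of $n$ distinct stable sets.

Our second method uses $A_{\rm sum}$ to avoid both searches. Write $\mathcal U_m=\{i:A_{\rm sum}(i,m)\ge1\}$.

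**Algorithm 2 (FastSSR).** *Input:* $A_{\rm sum}$, $Y=S_{\rm sum}$, and $\gamma\in(0,1/4]$.

1. Compute $\hat M$ with $q_0=n^{-\gamma}$.
2. If $q\le q_0$, then for each $J\subseteq[n]$ of size $\lceil4/\gamma\rceil$, refine $T_J=J\cup\{i:S_{\rm sum}(i,j)\ge1\text{ for all }j\in J\}$. Keep the stable results.
3. If $q>q_0$, then for each $m$ start with $T=\{i\ne m:A_{\rm sum}(i,m)=1\}$ and do the following for $p=L,\dots,1$.
   - Compute the best rank-$p$ approximation of $\hat M(T,T)$.
   - For each of its rows, refine the set of positions whose entries exceed $1/2$.
   - Keep one result that is stable, lies in $\mathcal U_m$ and meets $T$. Delete its nodes from $T$.
4. Give each kept set the center $m$ for which it lies in $\mathcal U_m$.
5. Link two kept sets with centers $m\ne\tilde m$ if each contains the other's center and $A_{\rm sum}(m,\tilde m)=1$. Return each connected component as a layer.

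## 4. Main results

Fix $K$ and $b\in(0,1)$.

**Assumption 1.** Every entry of every $B_l$ is at least $b$.

**Assumption 2.** $\lambda_K(\Pi'\Pi)\ge bn$ and $\lambda_K(\sum_lB_l^2)\ge bL$.

Assumption 1 excludes layers that split along a common partition, whose parts could be exchanged without changing any aggregate. Assumption 2 is the balance and signal requirement that Qing (2024) uses for $S_{\rm sum}$.

**Theorem 1** (Exact reconstruction by SSR). *Under MLMMSB and Assumptions 1 and 2, there is $c=c(K,b)>0$ such that SSR reconstructs the network exactly w.h.p. whenever $\rho\le(\log n)^{-10}$ and*
$$(1+q+\tau)\log n\le c\,d.\tag{1}$$

For $\tau=0$, condition (1) amounts to $n\rho\gtrsim\log n$ and $L\rho\lesssim1/\log n$. Every statistic that ignores the order of the layers then agrees w.h.p. with a function of $S_{\rm sum}$. This includes the other two aggregates and both fuzzy modularities of Qing (2024).

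**Corollary 1** (Sufficiency). *Consider any parameter class that satisfies the hypotheses of Theorem 1 and is closed under reordering the $B_l$. For any uniformly bounded loss in estimating $\Pi$, the minimax risks based on $Y$ and on $(A_1,\dots,A_L)$ differ by $O(1/n)$.*

**Theorem 2** (Exact reconstruction by FastSSR). *Fix $\gamma\in(0,1/4]$. Under MLMMSB and Assumptions 1 and 2, there is $C_0=C_0(K,b)$ with the following property. If $d\ge C_0\log n$ and*
$$\min(nL\rho^2,\;L^2\rho)\le n^{-2\gamma},$$
*then FastSSR runs in polynomial time and reconstructs the network exactly w.h.p.*

The next result permits more layers if some nodes disclose their edges. Put
$$\Gamma=\frac{L\rho\log n}{\log(1+q)}.$$

**Theorem 3** (Reconstruction with disclosed nodes). *Under MLMMSB and Assumption 1, suppose that $\rho\le1/2$, $L\le n$ and $d\ge C_0\log n$. For any fixed $J\subseteq[n]$ with $|J|\ge32\Gamma n/b$, all layers can be reconstructed w.h.p. from $S_{\rm sum}$ and the rows $A_l(J,:)$, $l\in[L]$.*

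For the converse, let a procedure output graphs $\hat A_1,\dots,\hat A_L$ with at most $n^2\rho$ edges each. Identifying graphs with their edge sets, define
$$\mathrm{ov}=\frac1{Ln^2\rho}\sum_l\max_k|\hat A_k\cap A_l|.$$
Under Assumption 1, exact reconstruction gives $\mathrm{ov}\ge b/4$ w.h.p.

**Theorem 4** (Limits of reconstruction). *Under MLMMSB, let $d\ge1$, $\rho\le1/2$ and $\log L\le n$. The following bounds hold even if all parameters are known.*

*(a) A procedure given all three aggregates and the rows $A_l(J,:)$, for a fixed and possibly empty $J$, satisfies*
$$\mathbb E[\mathrm{ov}]\le C\Big(\frac{\log(2+q)}{L\rho\log(1/\rho)}+\frac{|J|}n+\frac1{\log(1/\rho)}\Big)$$
*for an absolute constant $C$.*

*(b) A procedure given $Y$ with $\tau>0$ satisfies $\mathbb E[\mathrm{ov}]\le(2+d/\tau)/\log(1/\rho)$.*

For $\rho=n^{-\alpha}$ and $L\asymp n^\beta$, with $0<\alpha<1$ and $\beta\ge0$, we obtain the following picture.

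| Range | Conclusion |
|---|---|
| $\beta<\max(\alpha/2,2\alpha-1)$ | Exact reconstruction from $(A_{\rm sum},S_{\rm sum})$ in polynomial time |
| $\beta<\alpha$ | Exact reconstruction from $S_{\rm sum}$ alone |
| $\beta>\alpha$ | Vanishing overlap, even from all three aggregates |

The bounds match up to constants in three settings.

- If $d$ is a large constant multiple of $\log n$, the threshold is $L\asymp n/\log^2n$.
- If $\rho=n^{-\alpha}$ and $L\rho\log n$ is small, the critical noise variance is $\tau\asymp n\rho/\log n$. Likewise, for $\tau=q$ the threshold is $L\rho\asymp1/\log n$. Thus the logarithm in (1) is unavoidable for a method that tolerates noise comparable to the entries' own fluctuations.
- If $\rho=n^{-\alpha}$ and a small fixed fraction of nodes is disclosed, the threshold is $L\rho\asymp1$.

With neither noise nor disclosure, a factor of order $\log n$ remains between our bounds at $\rho=n^{-\alpha}$.

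## 5. Conclusion

For sparse layers of at least logarithmic degree, the debiased sum of squares encodes the whole network until there is about one edge per pair of nodes, up to a logarithmic factor. Its leading eigenvectors carry the memberships, and its residual carries the individual edges. In this range, aggregation costs no statistical information about $\Pi$, and publishing the aggregate does not conceal the layers.

Two questions remain. The first is whether Theorem 3 holds without disclosed nodes. The second is whether reconstruction is computationally hard for $\max(\alpha/2,2\alpha-1)<\beta<\alpha$. We prove no hardness result.

## Appendix A. Proofs

Write $\nu=\log n$, and take $n$ large. Constants $C$ may depend on $K,b,\gamma$, but never on $c$. We use the following inequalities.

- **Bernstein** (Tropp, 2012). Let $X_j$ be independent centered symmetric matrices of order at most $n$, possibly scalars, with $\|X_j\|\le B$ and $\|\sum\mathbb EX_j^2\|\le\sigma^2$. Then $\|\sum X_j\|\le C(\sigma\sqrt\nu+B\nu)$ except with probability $n^{-20}$.
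- **Its consequence by truncation.** Take at most $n^2$ independent $X_j\succeq0$ of order at most $n$. Suppose that each has norm at most $n^2$ always, and at most $B$ except with probability $n^{-20}$, where $B\ge1$. With probability $1-O(n^{-10})$,
$$\Big\|\sum(X_j-\mathbb EX_j)\Big\|\le C\Big(\sqrt{B\nu\big\|\textstyle\sum\mathbb EX_j\big\|}+B\nu\Big).\tag{2}$$
- **Bennett.** A sum $z$ of independent centered variables bounded by one, with total variance at most $\mu$, satisfies $\mathbb P(|z|\ge x)\le2\exp(-\frac x2\log(1+x/\mu))$.
- **Finner (1992).** If $f_a\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod f_a\le\prod(\mathbb Ef_a^2)^{1/2}$.

### A.1. Proof of Lemma 1

Neighborhoods are stable by (i). Conversely, let $T$ be stable and put $t=|T|$. Since $1_T'\hat M1_T\ge0.99t^2$, condition (ii) gives a neighborhood $\mathcal N$ with $k=|T\cap\mathcal N|\ge0.98t$. Put $s=|\mathcal N|$.

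Evaluating $1_T'\hat M1_{\mathcal N}$ by the stability of each set gives $|s-t|k\le st/50$. Hence $0.98t\le s\le49t/48$, and $r=|T\triangle\mathcal N|\le0.07t$. For $v=1_T-1_{\mathcal N}$, stability yields
$$v'\hat Mv\ge t|T\setminus\mathcal N|+s|\mathcal N\setminus T|-(s+t)r/100\ge0.95tr.$$
But (ii) gives $v'\hat Mv\le r(r+\epsilon d)\le0.08tr$. Thus $r=0$.

For the second claim, (i) gives $\Psi(\mathcal N)=\mathcal N$. Let $1\le r=|T\triangle\mathcal N|\le\epsilon d$ and $v=1_T-1_{\mathcal N}$. By (i), every $i\in\Psi(T)\triangle\mathcal N$ has $|(\hat Mv)_i|\ge bd/5$. If there were more than $r/2$ such nodes, a sign vector $u$ on $\lceil r/2\rceil$ of them would satisfy $u'\hat Mv\ge bdr/10$. However, polarization and (ii), applied to $(u\pm v)/2$, give
$$|u'\hat Mv|\le4r(2r+\epsilon d)\le0.06\,bdr.$$
Each step therefore at least halves the error. ∎

### A.2. Proof of Theorem 1 and Corollary 1

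Condition (1) implies $L\rho\le c$, $L\le n$ and $\rho d\le q\le d$. Bernstein's inequality gives, w.h.p.,
$$bd/2\le|\mathcal N_a|\le2d,\qquad|\mathcal N_a\cap\mathcal N_{\tilde a}|\le C(n\rho^2+\nu)\le Ccd\quad(a\ne\tilde a).\tag{3}$$
For the intersection bound, omit the two centers so that all variables involved are distinct. In particular, the neighborhoods are distinct sets.

Let $\Xi_l=A_l-\Omega_l$, $\Omega=[\Omega_1,\dots,\Omega_L]$ and $\Xi=[\Xi_1,\dots,\Xi_L]$. Let $\xi_a$ denote the columns of $\Xi$. Then
$$S_{\rm sum}=\mathrm{off}(R)+M,\qquad R=\Omega\Omega'+\Omega\Xi'+\Xi\Omega',\qquad M=\mathrm{off}(\Xi\Xi').$$
Lemmas 2 and 3 control $M$, Lemma 4 removes $R$, and Lemma 5 assembles the layers.

**Lemma 2.** *For fixed $w\in[-1,1]^n$, with probability $1-O(n^{-10})$,*
$$\|Mw\|_{\max}\le C(\|w\|\sqrt{q\nu}+\nu).\tag{4}$$
*Moreover, w.h.p., $\|M1_{\mathcal N_a}-|\mathcal N_a|1_{\mathcal N_a}\|_{\max}\le C\sqrt c\,d$ for all $a$.*

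*Proof.* Write
$$(Mw)_i=\sum_l\sum_{m,j\ne i}\Xi_l(i,m)\Xi_l(m,j)w_j+\sum_l\sum_{j\ne i}\Xi_l(i,i)\Xi_l(i,j)w_j.$$
Except with probability $n^{-20}$, we have $\sum_{l,m}\Xi_l(i,m)^2\le2Ld$. Condition on the edges at $i$ in the first sum, and on the loops at $i$ in the second. Each becomes a linear form in independent variables, with coefficients bounded by two and variance at most $4q\|w\|^2$. This proves (4). The argument also applies if a fixed symmetric set of entries of $\Xi_l$ is zeroed.

Fix $a=(l,m)$. Form $\Xi_l^{(a)}$ and $M^{(a)}$ by zeroing row and column $m$ of $\Xi_l$. Both are independent of $\xi_a$. For $w=1_{\mathcal N_a\setminus\{m\}}$,
$$(Mw)_i=(M^{(a)}w)_i+\xi_a(i)\sum_{j\ne i}\xi_a(j)w_j+1\{i=m\}\,\xi_a'\Xi_l^{(a)}w.$$
Condition on $\xi_a$, with $|\mathcal N_a|\le2d$. The first term is bounded by (4). The last is a linear form with variance at most $12\rho d^2\le12qd$. Both are therefore at most $C(\sqrt{qd\nu}+\nu)\le C\sqrt c\,d$ in absolute value. The middle term equals $|\mathcal N_a|1\{i\in\mathcal N_a\}+O(1+\rho d)$. Finally, (4) bounds the possibly omitted entry $M(i,m)$. A union bound completes the proof. ∎

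**Lemma 3** (No spurious dense sets). *Fix $\eta\in(0,1)$. If $c$ is small enough, then w.h.p., for all $|T|\le2d$ and all $v\in[-1,1]^n$ supported on $T$,*
$$|v'Mv|\le|T|\big(\max_a|T\cap\mathcal N_a|+15\eta d\big).$$

*Proof.* Since $M$ has zero diagonal, $v'Mv$ is affine in each coordinate. It suffices to consider $v\in\{\pm1\}^T$. Put
$$s=|T|,\quad\mu=s\rho,\quad k_a=|T\cap\mathcal N_a|,\quad\delta=\frac{\eta}{2048},\quad\theta=\frac{8\log(en/s)}{\eta d}.$$
Then $\theta\le1$ for small $c$. Since $s/n\le2\rho\to0$, we also have $\theta\mu\to0$ and $\theta\delta d\to\infty$, uniformly in $s$. Furthermore,
$$64\theta x\le\log(1+x/\mu)\qquad(0\le x\le2\delta d).\tag{5}$$
By concavity it is enough to check the right endpoint, where (5) reads $\frac12\log(en/s)\le\log(1+2\delta n/s)$.

We have $v'Mv=\sum_aQ_a$, where $Q_a=\sum_{i\ne j}v_iv_j\xi_a(i)\xi_a(j)$ satisfies
$$\mathbb EQ_a=0,\qquad\mathbb EQ_a^2\le2\mu^2,\qquad|Q_a|\le(k_a+\mu)^2.$$

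*Small overlaps.* Let $\bar Q_a=Q_a1\{k_a\le\delta d\}$. Since $\mathbb Ek_a(k_a-1)\le\mu^2$, we have $\mathbb P(k_a>\delta d)\le2\mu^2/(\delta d)^2$. Cauchy–Schwarz then gives $|\mathbb E\bar Q_a|\le2\mu^2/(\delta d)\le\theta\mu^2$. We claim also that
$$\mathbb E\big[\bar Q_a^2e^{2\theta|\bar Q_a|}\big]\le C\mu^2.\tag{6}$$

Suppose first that $\mu\ge1$. With $z=v'\xi_a$, we have $|Q_a|\le z^2+k_a+\mu$. Integrating Bennett's bound gives $\mathbb EQ_a^4\le C\mu^4$. On $\{k_a\le\delta d\}$ we have $|z|\le2\delta d$, so Bennett's bound and (5) give
$$\mathbb P(|z|\ge x,\ k_a\le\delta d)\le2e^{-32\theta x^2}\qquad(x\ge0).$$
Thus $\mathbb E[e^{8\theta z^2};k_a\le\delta d]\le2$. Also $\mathbb Ee^{8\theta(k_a+\mu)}\le C$, because $\theta\le1$ and $\theta\mu\to0$. Cauchy–Schwarz gives $\mathbb Ee^{4\theta|\bar Q_a|}\le C$, and a second application gives (6).

Suppose next that $\mu<1$. The event $k_a\le1$ contributes at most $2e^{8\theta}\mu^2$ to (6). If $k_a=i+2\le\delta d$, then $|Q_a|\le(i+3)^2\le2i^2+18$, and (5) gives $e^{2\theta|Q_a|}\le C(1+i/\mu)^{i/16}$. Since $\mathbb P(k_a=i+2)\le\mu^{i+2}/i!$, these events contribute at most
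$$C\mu^2\sum_{i\ge0}(i+3)^4(1+i)^{i/16}/i!\le C\mu^2.$$
This proves (6).

The bound $e^x\le1+x+x^2e^{|x|}/2$ now yields $\mathbb Ee^{\pm2\theta\bar Q_a}\le e^{C\theta^2\mu^2}$. Each edge variable enters at most two of the $\bar Q_a$, and $nL\mu^2=s^2q$. Finner's inequality therefore gives
$$\mathbb P\Big(\Big|\sum_a\bar Q_a\Big|>\eta sd\Big)\le2e^{-\theta\eta sd+C\theta^2s^2q}\le2(en/s)^{-4s}.$$
The last step uses $\theta sq\le32cd/\eta$ with $c$ small. There are at most $(en/s)^{2s}$ pairs $(T,v)$ of size $s$. Hence $|\sum_a\bar Q_a|\le\eta sd$ for all pairs w.h.p.

*Large overlaps.* By (3), any $r\ge1$ indices with $k_a>\delta d$ satisfy
$$r\delta d<\sum k_a\le s+Cr^2cd.$$
For small $c$, this is impossible when $r=\lceil3/\delta\rceil$. So there are fewer such indices. If there is at least one, their overlaps sum to at most $s+\eta\delta d\le(1+\eta)s$. Each also satisfies $\mu\le\eta k_a$. Their total contribution is at most
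$$(1+\eta)^3s\max_ak_a\le s\big(\max_ak_a+14\eta d\big).\qquad∎$$

**Lemma 4** (Removing the background). *W.h.p., $\|R\|_{\max}\le2q$. Suppose further that either $q>\nu^{-1/2}$, or $\tau=0$ and $q>n^{-1/4}$. Then w.h.p.*
$$\|\hat V\hat\Lambda\hat V'-R\|_{\max}\le C(\zeta+\zeta^2/q),\qquad\zeta=\nu^4\sqrt\rho+\frac{\tau}{q\sqrt n}.$$

*Proof.* By Assumption 2, $\Omega\Omega'\succeq b^2q\,\Pi\Pi'$. Hence $\Omega=V\Sigma W'$ has rank $K$, with squared singular values in $[b^3nq,nq]$. Its rows have norm at most $\sqrt q$, and its columns have norm at most $\sqrt n\rho$. Therefore
$$\|V\|_{2\to\infty}\le C/\sqrt n,\qquad\|W\|_{2\to\infty}\le C/\sqrt{nL}.$$
Put $G=\Xi W$ and $F=V\Sigma+G$. Bernstein's inequality gives $\|G\|_{2\to\infty}\le C\sqrt{\rho\nu}\le C\sqrt{cq}$. Since $R=FF'-GG'$, the first claim follows. Moreover, the singular values of $F$ are of order $\sqrt{nq}$, and $U=F(F'F)^{-1/2}$ satisfies $\|U\|_{2\to\infty}\le C/\sqrt n$.

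Write $Y=R_0+E$, where
$$R_0=FF',\qquad E=E_0+Z,\qquad E_0=M-\mathrm{diag}(R)-GG'.$$
Bernstein's inequality gives $\|\Xi_l\|^2\le Cd\nu$. The matrix $\sum_l\mathbb E\Xi_l^2$ is diagonal with norm at most $Ld$, and $\mathrm{off}$ at most doubles the spectral norm. Thus (2) and $nq=Ld^2$ give $\|E_0\|\le C\nu^2\sqrt{nq}$. With the standard Gaussian bound $\|Z\|\le C\sqrt{n\tau}$, we obtain
$$\|E\|\le C(\nu^2\sqrt{nq}+\sqrt{n\tau})=o(nq).$$

Applying (4) to the rescaled columns of $V$ gives $\|E_0V\|_{2\to\infty}\le C\nu\sqrt d$. Since $U=(V\Sigma+G)(F'F)^{-1/2}$ is independent of $Z$,
$$\|EU\|_{2\to\infty}\le C\Big(\nu\sqrt d+\frac{\|E_0\|\|G\|}{\sqrt{nq}}+\sqrt{\tau\nu}\Big)\le C\nu^3\sqrt d.$$
Weyl's inequality gives $\|\hat\Lambda^{-1}\|\le C/(nq)$. Also $(I-UU')\hat V=(I-UU')E\hat V\hat\Lambda^{-1}$. Hence
$$\|E\hat V\|_{2\to\infty}\le\|EU\|_{2\to\infty}+C\|E\|^2/(nq)\le C\zeta\sqrt n.$$

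With $\Phi=\hat V\hat\Lambda^{-1}\hat V'$, we have $\hat V\hat\Lambda\hat V'=Y\Phi Y$. Therefore
$$\hat V\hat\Lambda\hat V'-R_0=(R_0\Phi R_0-R_0)+E\Phi R_0+R_0\Phi E+E\Phi E.$$
The last three terms have entries bounded by $C\zeta$, $C\zeta$ and $C\zeta^2/q$, respectively. They and the left side have spectral norm at most $C\|E\|$, so the first term does too. Its rows and columns lie in the span of $U$, so its entries are at most $C\|E\|/n\le C\zeta$. Finally, $\|R_0-R\|_{\max}\le C\rho\nu\le C\zeta$. ∎

**Lemma 5** (Unique assembly). *W.h.p., the only symmetric matrices whose columns are the indicators of $n$ distinct neighborhoods are $A_1,\dots,A_L$.*

*Proof.* Describe such a matrix by an injection $j\mapsto(l_j,m_j)$. Symmetry means that
$$A_{l_j}(i,m_j)=A_{l_i}(j,m_i)\qquad(i<j).$$
The two sides are the same variable only if $l_i=l_j$, $m_i=i$ and $m_j=j$. Define $r$ by
$$n-r=\max_l|\{j:(l_j,m_j)=(l,j)\}|,$$
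and suppose that $r\ge1$. Every node occurs in at least $\min(r,n-1)$ nontrivial equations, so there are at least $nr/4$ of them.

By injectivity, each variable occurs in at most two equations. We can therefore select at least $nr/12$ nontrivial equations with disjoint variables. Each fails with probability at least $b\rho$. At most $L\binom nr(nL)^r\le n^{4r}$ injections have this value of $r$. The total failure probability is at most $\sum_{r\ge1}n^{4r}e^{-bdr/12}=O(1/n)$. ∎

We now prove Theorem 1. If $q\le\nu^{-1/2}$, then $\|R\|_{\max}=o(1)$. Otherwise, $\tau\le d/\nu\le\sqrt{nq}/\nu$ gives $\zeta\le2\nu^{-3/4}$. In either case, Lemma 4 shows that
$$\|\hat M-M-Z\|_{\max}=o(1).$$
Gaussian tails and a union bound give, w.h.p.,
$$\|Z1_{\mathcal N_a}\|_{\max}\le C\sqrt{\tau d\nu}\le C\sqrt c\,d,\qquad|v'Zv|\le Cs\sqrt{\tau s\nu}\le C\sqrt c\,sd,$$
for all $a$ and all sign vectors on $s\le2d$ nodes. As in Lemma 3, the second bound extends to entries in $[-1,1]$.

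Choose $\eta=\epsilon/30$, and then choose $c$ small. Together with (3), Lemmas 2 and 3 verify the hypotheses of Lemma 1. Lemmas 1 and 5 now prove the theorem.

For Corollary 1, put the reconstructed layers in uniformly random order and apply any full-data estimator. Outside an event of probability $O(1/n)$, its input is a random reordering of the true layers. The law of that reordering is a mixture of models in the class with the same $\Pi$. This gives one inequality between the risks. The other holds because $Y$ can be generated from the full data. ∎

### A.3. Proof of Theorem 2

The hypotheses imply those of Theorem 1 for large $C_0$ and $n$. If $q\le n^{-\gamma}$, then $\|\hat M-M\|_{\max}\le2q=o(1)$. Otherwise,
$$L^2\rho\le n^{-2\gamma},\qquad L/d=L^2\rho/q\le n^{-\gamma},\tag{7}$$
and Lemma 4 gives
$$L\|\hat M-M\|_{\max}\le C(\nu^4\sqrt{L^2\rho}+\nu^8/d)=o(1).\tag{8}$$
Thus Lemma 1 applies w.h.p. in both cases.

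*Steps 4 and 5.* Let $\tilde m\ne m$. Given $\mathcal N_{(l,m)}$, each of its nodes other than $m$ lies in $\mathcal U_{\tilde m}$ independently, with probability at most $L\rho\le1/2$. By (3) and a union bound, all centers are identified correctly w.h.p.

Step 5 links only neighborhoods from the same layer. Within a layer, links occur independently with probability at least $b\rho(1-L\rho)\ge6\nu/n$. A union bound over cuts shows that this graph is disconnected with probability $O(n^{-2})$. It remains to prove that Steps 2 and 3 find every neighborhood.

*Step 2.* The common-neighbor device follows Behrisch and Taraz (2006) and Arora et al. (2014). Here $\rho\le n^{-1/2}$ and $L\rho\le q\le n^{-\gamma}$. Condition on $\mathcal N_a$, where $a=(l,m)$. Let $J$ consist of the first $r=\lceil4/\gamma\rceil$ nodes of $\mathcal N_a\setminus\{m\}$. Clearly $\mathcal N_a\subseteq T_J$.

Suppose that $i\in T_J\setminus(\mathcal N_a\cup\{m\})$. Then $J$ can be partitioned into blocks such that each block, together with $i$, lies in a different neighborhood. None of the edges required for this has been conditioned on. Two of these neighborhoods can require the same edge only if both centers lie in $J\cup\{i\}$.

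In the union bound, a block of size $k$ therefore contributes a factor of at most
$$nL\rho^{k+1}+(r+1)L\rho^{(k+1)/2}\le(r+2)n^{-\gamma k}.$$
Summing over partitions gives probability at most $Cn^{-4}$. Thus, w.h.p., $T_J\subseteq\mathcal N_a\cup\{m\}$ for every $a$, and refinement returns $\mathcal N_a$.

*Step 3.* Fix $m$ and condition on all edges at $m$. The initial set $T$ has size at most $2Ld$ and is partitioned by the sets $T_l=T\cap\mathcal N_{(l,m)}$. By Bernstein's inequality we may assume that $|\mathcal N_{(l,m)}\setminus T_l|\le C(q+\nu)=o(d)$. Put $P=\sum_l1_{T_l}1_{T_l}'$.

Split $M(T,T)=\sum_a\mathrm{off}(\xi_a\xi_a')(T,T)$ according to the center of $a$.

- The terms with center $m$ sum to within $1+3\rho|T|\le1+6q$ of $P$ in spectral norm.
- The terms with center in $T$ sum to $\mathrm{off}(\sum_l\Xi_l(T,T)^2)$. By Bernstein's inequality, this has norm at most $CL(q+\nu)\nu$.
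- The remaining vectors $\xi_a(T)$ are independent, with squared norms at most $C(q+\nu)$ except with probability $n^{-20}$ each. By (2), they contribute at most $C(\sqrt{(q+\nu)Ld\nu}+(q+\nu)\nu)$.

By (7), each bound is $o(d)$. Together with (8), they give $\|\hat M(T,T)-P\|=o(d)$ for all $m$ w.h.p.

We now remove one block at a time, as Cole, Friedland and Reyzin (2017) do for planted partitions. Suppose that $p$ blocks remain. The norm bound persists on the corresponding principal submatrix. Its best rank-$p$ approximation therefore has squared Frobenius distance $o(pd^2)$ from the restricted $P$.

There are at least $pbd/3$ rows, so some row has squared error $o(d)$. Thresholding and refining that row returns one of the remaining neighborhoods. Conversely, every acceptable set is one of these neighborhoods, by Lemma 1 and the identification of centers. Induction on $p$ completes the proof. For fixed $\gamma$, all steps take polynomial time. ∎

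### A.4. Proof of Theorem 3

We adapt the coin-weighing argument of Erdős and Rényi (1963). Fix $i\notin J$, and let $x=(A_l(m,i))_{l\in[L],\,m\notin J}$. Let $X$ have entries $A_l(j,m)$, with rows $j\in J$ and columns $(l,m)$, $m\notin J$. These entries are known, mutually independent, and independent of $x$. Subtracting known terms from $S_{\rm sum}(J,i)$ gives $Xx$. We estimate $x$ by a sparsest binary solution of this system.

Let $w$ have $r$ nonzero entries, each equal to $\pm1$. A Bernoulli$(p)$ variable with $b\rho\le p\le1/2$ has characteristic function of modulus at most $e^{-b\rho\sin^2(u/2)}$. Fourier inversion gives
$$\mathbb P((Xw)_j=0)\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{du}{1+b\rho r\sin^2(u/2)}=(1+b\rho r)^{-1/2}.$$
W.h.p., $\|x\|_1\le2Ld$ for all $i$. A competing solution then differs from $x$ in $r\le4Ld$ places. By concavity,
$$\log(1+b\rho r)\ge\frac{br}{4Ld}\log(1+q).$$
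The assumption on $|J|$ now gives $\mathbb P(Xw=0)\le n^{-4r}$. There are at most $n^{2r}$ competitors at distance $r$. Summing over $r$ and $i$ proves the theorem. ∎

### A.5. Proof of Theorem 4

Let $O$ be the observation, and put $t=\log(1/\rho)$. For a fixed graph $G$ with at most $n^2\rho$ edges, $\mathbb Ee^{t|G\cap A_l|}\le2^{n^2\rho}$. The Donsker–Varadhan inequality gives
$$t\,\mathbb E\max_k|\hat A_k\cap A_l|\le I(A_l;O)+\log L+n^2\rho\log2,$$
where $I$ denotes mutual information. Since the layers are independent, $\sum_lI(A_l;O)\le I(A_1,\dots,A_L;O)$. Using $\log L\le n^2\rho$, we obtain
$$\mathbb E[\mathrm{ov}]\le\frac{I(A_1,\dots,A_L;O)}{Ln^2\rho\,t}+\frac2t.\tag{9}$$

For (a), the matrix $\sum_lA_l^2$ is a function of the other two aggregates. Their entries are nonnegative integers with means at most $q$, so each has entropy at most $1+\log(1+q)$. The disclosed rows have entropy at most $2L|J|n\rho t$. Substitution in (9) proves (a).

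For (b), $\mathrm{Var}(S_{\rm sum}(i,j))\le2q$. Indeed, within each layer only the two terms with centers $i$ and $j$ are dependent. The Gaussian channel bound gives
$$I(A_1,\dots,A_L;Y)\le\binom n2\frac12\log(1+2q/\tau)\le\frac{n^2q}{2\tau}.$$
Since $q=L\rho d$, (9) proves (b). ∎
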